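# Key Agreement over a Gaussian Interference Channel with Public Feedback: Exact Capacity Results at Moderate and High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two base stations transmit over an interference channel, and their users reply once over a public channel. Each pair wants a key hidden from the other user. Salimi, Jorswieck, Skoglund and Papadimitratos introduced this model and gave an inner bound. We obtain exact capacity results for its Gaussian version. When both powers are at least 12 and the interference is very strong, we determine the entire secret key capacity region. We also determine the largest rate of each key, for all weak interference channels with powers at least 1 and for all cross gains with powers at least 4. The earlier inner bound can be arbitrarily far from capacity, whatever its auxiliary variables. At fixed powers of at least 12, it shrinks to the origin as both cross gains grow, while the sum key capacity tends to its interference-free value. The converses rest on a new extremal inequality: under an explicit condition, a Gaussian signal and an independent Gaussian jammer jointly maximize a difference of mutual informations, in every dimension.

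## I. Introduction

Noisy channels and public discussion can supply two terminals with an information-theoretically secret key [2], [3]. The theory extends to many terminals observing a source [4] or the outputs of a single-input channel [5]. With several independent inputs, exact results are rare [5], [6]. One obstacle is that a transmitter can help another pair by giving its signal the structure of a code, so a converse must control all codes of all transmitters at once.

Without feedback, confidential communication over interference channels was studied in [7]. The secure degrees of freedom were found in [8], and their generalized version for symmetric channels in [9]. A helper or common randomness can remove the secrecy penalty in that asymptotic sense [10].

The closest work to ours is that of Salimi et al. [1]. It considers two base stations (BSs) and two users, with an interference channel as the downlink and a public channel as the uplink. The users are curious about each other's keys, and the base stations are trusted. It derives an inner bound and evaluates it for weak Gaussian interference, but gives no outer bound. Remark 1 of [1] notes that a base station could use the feedback of the other cell, although the scheme there does not do so. We know of no earlier exact capacity result for the Gaussian model with both cross links present.

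Our contributions are:

1. an inner bound in which each base station uses both feedback messages and the other base station's codebook (Theorem 1);
2. an extremal inequality that optimizes a signal and a jammer together, under an explicit condition on their powers (Theorem 2);
3. the exact largest rate of each key, for weak interference with powers at least 1 and for arbitrary gains with powers at least 4 (Theorem 3);
4. the exact capacity region under very strong interference with powers at least 12 (Theorem 4);
5. upper bounds on the region of [1] that hold for all of its auxiliary variables (Proposition 1).

For example, take equal powers $P\ge12$ and equal cross gains with $\alpha^2\ge P+5$. With $C(x)=\frac12\log(1+x)$, the capacity region is
$$0\le R_1,R_2\le C(P),\qquad R_1+R_2\le 2C(P)+\tfrac12\log\Big(1-\frac{4\alpha^2P^2}{(1+P+\alpha^2P)^2}\Big).$$
Each eavesdropper hears the other cell's base station far better than the intended user does, yet both pairs get nearly the interference-free rate. This is a secret key counterpart of Carleial's theorem on very strong interference [11].

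Section II gives the setup and Section III the two general results. Section IV contains the capacity theorems, which Section V compares with [1]. Section VI concludes. The proofs are in the appendices.

## II. Secret Key Agreement Setup

Throughout, $i\in\{1,2\}$, $j=3-i$, $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$. Rates are in bits. The channel $P_{Y|X}$ is memoryless, and the four terminals have independent private randomness. The protocol is that of [1].

*Step 1) Downlink.* BS $i$ sends $X_i^n$ and User $i$ receives $Y_i^n$. The two input sequences are independent.

*Step 2) Uplink.* User $i$ forms a key $K_i$ and a public message $F_i$ from $Y_i^n$ and its private randomness. BS $i$ forms an estimate $\hat K_i$ from $(X_i^n,F_1,F_2)$.

**Definition 1.** A nonnegative pair $(R_1,R_2)$ is achievable if, for every $\varepsilon>0$ and all large $n$, some protocol satisfies, for $i=1,2$,
$$\tfrac1nH(K_i)>R_i-\varepsilon,\qquad \Pr\{K_i\ne\hat K_i\}<\varepsilon,\qquad \tfrac1nI(K_i;K_j,Y_j^n,F_1,F_2)<\varepsilon. \tag{1}$$
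As usual, the key alphabets satisfy $\log|\mathcal K_i|\le c_0n$, with $c_0$ independent of $\varepsilon$ and $n$.

**Definition 2.** The secret key capacity region $\mathcal C$ is the set of achievable pairs.

**Remark 1.** As in [1], no secrecy is required against the other base station. Our scheme uses this freedom.

## III. Main Results

We begin with the inner bound. For an input law $p(x_1)p(x_2)$ and weights $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=1$, put
$$r_i=I(X_i;Y)+\theta_iI(X_1;X_2|Y). \tag{2}$$
Then $r_1+r_2=I(X;Y)$, and $r_i$ ranges from $I(X_i;Y)$ to $I(X_i;Y|X_j)$.

**Theorem 1.** *Consider a discrete memoryless channel.*

*(a) A nonnegative pair is achievable if, for $i=1,2$,*
$$R_i\le I(X;Y_i|Y_j),\qquad R_i\le r_i-I(X_i;Y_j),\qquad R_1+R_2\le r_i-I(Y_1;Y_2). \tag{3}$$

*(b) The pair with $R_j=0$ and*
$$R_i=\min\{I(X;Y_i|Y_j),\ I(X_i;Y|X_j)-I(X_i;Y_j)\} \tag{4}$$
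*is achievable.*

*Both statements also hold for the Gaussian channel of Section IV with Gaussian inputs that meet the power constraints.*

In effect, BS $i$ sends a random word from a codebook of rate $r_i$. The codebooks are just large enough for the outputs to have the entropy rate they would have under i.i.d. inputs. Each user publishes a hash of its output. A base station then searches jointly for both outputs and the other station's codeword. The proof is in Appendix I.

**Remark 2.** The value (4) is the private key rate of [4] for a source with helper $X_j$ and compromised terminal $Y_j$. Interference drawn from a codebook was used for secrecy in [12]. Our proof follows the known method of binning an i.i.d. input and then fixing its bin index [5], [13].

The second result is the tool for the converses.

**Theorem 2.** *Let $A,B,N$ be independent random vectors in $\mathbb R^n$, with $N$ standard Gaussian, $E|A|^2\le np$ and $E|B|^2\le nq$. Suppose that $p,\nu>0$, $q\ge1$ and*
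$$\nu\Big(6+\frac{4\nu}{p}\Big)\le\frac{(1+q)^2}{q}. \tag{5}$$
*Then*
$$I(A;A+\sqrt\nu N)-I(A;A+B+N)\le n\Big[C\Big(\frac p\nu\Big)-C\Big(\frac p{1+q}\Big)\Big]. \tag{6}$$
*Equality holds when $A$ and $B$ are white Gaussian vectors of full power.*

If $A$ is white Gaussian of full power, (6) is the worst additive noise lemma [14]. If $B$ is, it is the inequality behind the Gaussian wiretap converse [15]. Here both vectors are arbitrary. In particular, they may be aligned lattice codewords.

Up to a constant, the left side of (6) equals
$$h(A+\sqrt\nu N)+h(B+N)-h(A+B+N).$$
The entropy power inequality does not apply directly. The first two terms contain noise of total variance $1+\nu$, while the last contains only variance 1. Inequalities for overlapping sums are known [17], but entropy power is not supermodular [18]. Gaussian vectors can also fail to be optimal in a related two-input problem [19].

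The proof, in Appendix II, has two steps. The first adapts the Stam–Blachman argument [16] to summands that share Gaussian noise, and controls the cross term by maximal correlation. The second is a monotone flow that amplifies $A$ while smoothing the jammer. It permits $\nu>1$, which the sum-rate converse needs.

## IV. Gaussian Interference Channel

Let
$$Y_1=X_1+\alpha_1X_2+N_1,\qquad Y_2=\alpha_2X_1+X_2+N_2,$$
with real gains, independent standard Gaussian noises and power constraints $E|X_i^n|^2\le nP_i$. Define
$$\sigma_i=1+P_i+\alpha_i^2P_j,\qquad m_i=1+(1+\alpha_j^2)P_i,\qquad \Pi=(1+P_1)(1+P_2),$$
$$\Delta=\sigma_1\sigma_2-(\alpha_2P_1+\alpha_1P_2)^2=m_1m_2-(\alpha_1+\alpha_2)^2P_1P_2, \tag{7}$$
and
$$R_i^*=\frac12\log\frac{\min\{\Delta,\ (1+P_j)m_i\}}{\sigma_j},\qquad R_\Sigma^*=\frac12\log\frac{\Pi\,\Delta}{\sigma_1\sigma_2}. \tag{8}$$

*1) A single key.* The first result locates the end points of $\mathcal C$ on the two axes.

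**Theorem 3.** *Suppose that either*

- *$P_1,P_2\ge1$ and $\alpha_1^2,\alpha_2^2\le1$, or*
- *$P_1,P_2\ge4$, with arbitrary gains.*

*Then $\max\{R_i:(R_1,R_2)\in\mathcal C\}=R_i^*$ for $i=1,2$.*

For the numerical example of [1], namely $P_1=P_2=100$ and $\alpha_1=\alpha_2=0.2$, the largest key rate is exactly $\frac12\log(9425/105)\approx3.244$.

**Remark 3.** Some restriction on the powers is necessary. Take $\alpha_1=-\alpha_2=1$ and $P_1=P_2=0.1$, so that $R_1^*=\frac14\log1.21$. With powers $(p_1,p_2)$, Theorem 1(b) gives the rate
$$\frac12\log\frac{(1+2p_1)(1+p_2)}{1+p_1+p_2}.$$
Equal time sharing between $(\frac1{15},0)$ and $(\frac2{15},\frac15)$ achieves $\frac14\log1.21125>R_1^*$. We do not claim that our power thresholds are the smallest possible.

*2) Both keys.* Under very strong interference, the whole region can be found.

**Theorem 4.** *Let $P_1,P_2\ge12$.*

*(a) If $\min\{m_1,m_2,\sqrt\Delta\}\ge\Pi$, the sum key capacity is $R_\Sigma^*$.*

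*(b) If $\Delta\ge\Pi\max\{m_1,m_2\}$, then*
$$\mathcal C=\{(R_1,R_2):\ 0\le R_1\le R_1^*,\ \ 0\le R_2\le R_2^*,\ \ R_1+R_2\le R_\Sigma^*\}. \tag{9}$$

We call the condition in (b) *very strong interference*. It implies the condition in (a), because $\Delta\le m_1m_2$. From (7) and $m_j\ge(1+\alpha_i^2)P_j$,
$$\frac\Delta{m_j}\ge1+P_i\frac{(1-\alpha_1\alpha_2)^2}{1+\alpha_i^2}. \tag{10}$$
Hence the condition holds whenever both cross gains are large enough. For equal powers $P$ and $\alpha_1=\alpha_2=\alpha$, it suffices that $\alpha^2\ge P+5$. For equal powers and $\alpha_1=-\alpha_2=\alpha$, it is exactly Carleial's condition $\alpha^2\ge1+P$.

Theorems 3 and 4 are proved in Appendix III.

**Remark 4.** For full-power Gaussian inputs,
$$R_\Sigma^*=C(P_1)+C(P_2)-I(Y_1;Y_2).$$
Thus, in the regime of Theorem 4, interference and secrecy together cost exactly the mutual information between the two outputs.

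**Corollary 1.** *Fix $P_1,P_2\ge12$ and let $|\alpha_1|,|\alpha_2|\to\infty$. Then $\mathcal C$ converges to the rectangle $[0,C(P_2)]\times[0,C(P_1)]$.*

This follows from (8)–(10), since $m_i/\sigma_j\to1$ and $\Delta/(\sigma_1\sigma_2)\to1$. The indices are exchanged: in the limit, each pair's key rate is the capacity of the other pair's direct link.

## V. Comparison with the Earlier Inner Bound

Let $\mathcal R_0$ be the region of [1, Theorem 1]. It is the closed convex hull of the nonnegative pairs satisfying
$$R_i\le[I(V_{if};Y_i)-I(V_{if};Y_j|V_{jf})]^++[I(V_{ib};X_i|V_{if})-I(V_{ib};Y_j,V_{jf}|V_{if})]^+ \tag{11}$$
for some law $p(v_{1f},x_1)p(v_{2f},x_2)p(y|x)p(v_{1b}|y_1)p(v_{2b}|y_2)$ that meets the power constraints. The inputs and auxiliary variables need not be Gaussian.

**Proposition 1.** *Let $\alpha_1\alpha_2\ne0$. Every pair in $\mathcal R_0$ satisfies*
$$R_i\le\log\Big(1+\frac{\sqrt{1+P_j}}{|\alpha_j|}\Big). \tag{12}$$
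*If $\alpha_i^2\le1$, it also satisfies*
$$R_i\le\frac14\log\frac{(1+\alpha_j^2)\,\sigma_i}{\alpha_1^2\alpha_2^2}. \tag{13}$$

The proof is in Appendix IV. There are two consequences.

*Very strong interference.* In the limit of Corollary 1, $\mathcal R_0$ shrinks to the origin. No constant factor therefore relates $\mathcal R_0$ to $\mathcal C$, and neither does a constant gap, since the powers can be arbitrarily large. Already at $P_1=P_2=100$ and $\alpha_1=\alpha_2=11$, the sum capacity is about $6.634$, while every sum rate in $\mathcal R_0$ is below $1.88$.

*Weak interference.* Fix nonzero gains with $\alpha_1^2,\alpha_2^2\le1$ and $\alpha_1\alpha_2\ne1$, and let $P_1=P_2=P\to\infty$. The largest key rate is $\frac12\log P+O(1)$ by Theorem 3. Within $\mathcal R_0$ it is at most $\frac14\log P+O(1)$.

## VI. Conclusion

Above explicit power thresholds, we found the largest rate of each key for all cross gains, and the whole secret key capacity region under very strong interference. The optimal schemes use the feedback of the neighbouring cell, and the converses follow from a joint extremal property of Gaussian signals and jammers. The exact trade-off between the two keys under weak or moderate interference is not determined here. Nor is the low-power case, where power control matters.

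## Appendix I: Proof of Theorem 1

We use the random binning form of the Slepian–Wolf theorem [23]. Let $(U_1,\dots,U_k,W)$ be a finite i.i.d. source, and bin each $U_l^n$ independently and uniformly at rate $b_l$. Suppose that
$$\sum_{l\in\mathcal T}b_l>H(U_{\mathcal T}|U_{\mathcal T^c},W) \tag{14}$$
for every $\mathcal T\subseteq\{1,\dots,k\}$ containing 1. Then $U_1^n$ can be recovered from $W^n$ and the bin indices with vanishing average error probability. This is the union bound over jointly typical tuples that differ from the true one exactly in the components $\mathcal T$. If (14) holds for all nonempty $\mathcal T$, all components can be recovered.

**Construction.** Put $c_i=H(X_i)-r_i$ and $f_i=H(Y_i|Y_j)-R_i\ge0$. By (2),
$$c_i\ge H(X_i|X_j,Y),\qquad c_1+c_2=H(X|Y). \tag{15}$$
Fix $\delta>0$ and first let the inputs be i.i.d. Use independent random binnings, jointly denoted by $\mathcal B$, to define

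- an index $M_i$ of $X_i^n$, at rate $c_i+\delta$;
- indices $F_i$ and $K_i$ of $Y_i^n$, at rates $f_i+\delta$ and $R_i$.

For the moment, $M=(M_1,M_2)$ is revealed to everyone. It will be fixed below.

**Decoding.** BS $i$ has side information $X_i^n$ and bin indices of $Y_i^n$, $Y_j^n$ and $X_j^n$. By (14), it recovers $Y_i^n$, and hence $K_i$, if
$$\begin{aligned}
f_i&\ge H(Y_i|X,Y_j),\\
f_i+c_j&\ge H(X_j,Y_i|X_i,Y_j)=H(Y_i|Y_j)+c_1+c_2-H(X_i|Y_j),\\
f_1+f_2+c_j&\ge H(X_j,Y|X_i)=H(Y)+c_j-r_i,\\
f_1+f_2&\ge H(Y|X)=H(Y)-r_1-r_2.
\end{aligned}$$
Since $f_1+f_2=H(Y)-I(Y_1;Y_2)-R_1-R_2$, the first three conditions are exactly (3). The fourth follows from the third.

For part (b), take $\theta_i=1$, $F_j=Y_j^n$ and $K_j$ constant. Then $Y_j^n$ is side information, and only the first two conditions remain. They give (4).

**Security analysis.** Consider recovering $(X_1^n,X_2^n,Y_i^n)$ from $(Y_j^n,M,F_i,K_i)$. The pair $(F_i,K_i)$ is a bin index of rate $H(Y_i|Y_j)+\delta$. For every $\mathcal T\subseteq\{1,2\}$, (15) gives
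$$\sum_{l\in\mathcal T}c_l\ge H(X_{\mathcal T}|X_{\mathcal T^c},Y),\qquad H(Y_i|Y_j)+\sum_{l\in\mathcal T}c_l\ge H(X_{\mathcal T},Y_i|X_{\mathcal T^c},Y_j).$$
So all the conditions (14) hold. By Fano's inequality,
$$\begin{aligned}
H(K_i|Y_j^n,F_i,M,\mathcal B)&\ge H(X^n,Y_i^n|Y_j^n,F_i,M,\mathcal B)-o(n)\\
&\ge nH(X,Y_i|Y_j)-n(f_i+c_1+c_2+3\delta)-o(n)\\
&=n(R_i-3\delta)-o(n).
\end{aligned} \tag{16}$$

**Fixing the codebooks.** Condition on a value $\omega$ of $(\mathcal B,M)$. Since $M_i$ depends only on $X_i^n$ and $\mathcal B$, the inputs remain independent, and the channel law is unchanged. Each $\omega$ therefore defines a protocol of Section II, in which BS $i$ draws $X_i^n$ from its conditional law.

Let $e_i(\omega)$ be the error probability of this protocol, and put
$$\ell_i(\omega)=\tfrac1n\big[\log|\mathcal K_i|-H(K_i|Y_j^n,F_i,\omega)\big]\ge0.$$
By (16), $\sum_i(e_i+\ell_i)$ has mean at most $6\delta+o(1)$. For large $n$, some $\omega$ makes it at most $7\delta$. For that protocol,
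$$H(K_i)\ge n(R_i-7\delta),\qquad I(K_i;Y_j^n,F_i)\le7n\delta.$$
Since $K_j$ and $F_j$ are functions of $Y_j^n$, (1) holds when $7\delta<\varepsilon$.

**The Gaussian channel.** Approximate the Gaussian inputs weakly by finitely supported inputs of strictly smaller power. Let each user apply a finite quantizer, with output $\hat Y_i$.

The outputs, quantized or not, are conditionally independent given $X$. Hence every term in (2)–(4) is a fixed linear combination of
$$I(X;Y),\quad I(X;Y_i),\quad I(X_i;Y|X_j),\quad I(X_i;Y_i|X_j),\qquad i=1,2.$$
Each of these is lower semicontinuous in the input law and is at most its Gaussian value. Each therefore converges to that value when we refine first the inputs and then the quantizers. A positive pair satisfying (3), reduced by an arbitrarily small amount, thus satisfies the discretized conditions. The same holds for (4), which also covers pairs with a zero coordinate.

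Two points remain. First, the eavesdropper keeps its unquantized output. This reduces the left side of (16) by at most
$$I(K_i,F_i,M;Y_j^n|\hat Y_j^n,\mathcal B)\le nI(X,\hat Y_i;Y_j|\hat Y_j)=n[I(X;Y_j)-I(X;\hat Y_j)],$$
which is an arbitrarily small multiple of $n$.

Second, when choosing $\omega$, add the terms $E[(|X_i^n|^2/n-EX_i^2)^+\mid\omega]$ to the sum being minimized. Their means tend to zero. Since $EX_i^2<P_i$, the chosen protocol meets the power constraints when $\delta$ is small and the quantizers are fine. ∎

## Appendix II: Proof of Theorem 2

Logarithms are natural in this appendix. Centering $A$ and $B$ changes no mutual information and does not increase their powers, so assume that both have mean zero. Write $\|U\|^2=\frac1nE|U|^2$ and $\langle U,V\rangle=\frac1nE[U\cdot V]$.

Every vector whose entropy appears below has finite second moment and an independent nondegenerate white Gaussian component. For such a vector $U$, the score $\rho_U=(\nabla\log p_U)(U)$ is square integrable. Put $J(U)=\|\rho_U\|^2$. We use four standard facts.

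- **(F1)** [16] $E\rho_U=0$ and $\langle U,\rho_U\rangle=-1$. If $V$ is independent of $U$, then $\rho_{U+V}=E[\rho_U|U+V]$.
- **(F2)** (de Bruijn's identity [16]) For $N$ standard Gaussian and independent of $U$, $\frac{d}{dw}\frac1nh(U+\sqrt wN)=\frac12J(U+\sqrt wN)$.
- **(F3)** (Gaussian maximal correlation [20]) Let $(Z,Z')$ consist of i.i.d. jointly Gaussian coordinate pairs with correlation $\varrho\ge0$. For square integrable $\mathbb R^n$-valued functions with $E\phi(Z)=0$, we have $\langle\phi(Z),\psi(Z')\rangle\le\varrho\|\phi(Z)\|\,\|\psi(Z')\|$.
- **(F4)** [21] For $U$ with finite second moment, $I(U;\mathbf GU+N)$ is differentiable in the matrix $\mathbf G$. Its gradient is $\mathbf G\mathbf E$, where $\mathbf E$ is the covariance matrix of $U-E[U|\mathbf GU+N]$.

**Lemma 1.** *For any $p,q,\nu>0$, inequality (6) holds if*
$$\nu\Big(1+\frac\nu p+\frac1{1+q}\Big)\le1. \tag{17}$$

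*Proof.* Condition (17) implies $\nu<1$. For $\tau\ge0$, let $Z_0,Z_1,Z_2$ be independent white Gaussian vectors, independent of $(A,B)$, with respective variances
$$c=(1+\tau)\nu,\qquad \tau p,\qquad (1+\tau)(1-\nu)+\tau q.$$
Put
$$U=A+Z_0+Z_1,\qquad V=B+Z_0+Z_2,\qquad S=U+V-Z_0,$$
$$u=(1+\tau)(p+\nu),\qquad v=(1+\tau)(1+q),\qquad s=u+v-c.$$
With $\delta_A=p-\|A\|^2\ge0$ and $\delta_B=q-\|B\|^2\ge0$,
$$\|U\|^2=u-\delta_A,\qquad\|V\|^2=v-\delta_B,\qquad\|S\|^2=s-\delta_A-\delta_B.$$

Define $f=u\rho_U+U$, $g=v\rho_V+V$ and $k=s\rho_S+S$. Each of $U$, $V$ and $Z_0$ is independent of its difference from $S$. By (F1),
$$E[\rho_U|S]=E[\rho_V|S]=\rho_S,\qquad E[Z_0|S]=-c\rho_S.$$
Hence $k=E[f+g|S]$, and
$$\|k\|^2\le\|f\|^2+\|g\|^2+2\langle f,g\rangle. \tag{18}$$

To bound the cross term, let $Z=Z_0+Z_1$ and $Z'=Z_0+Z_2$. Because $A$ and $B$ are independent,
$$\langle f,g\rangle=\langle E[f|Z],E[g|Z']\rangle.$$
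Also $Ef=0$. The correlation $\varrho$ of $Z$ and $Z'$ satisfies
$$\varrho^2=\frac{c^2}{(c+\tau p)(1+\tau+\tau q)}\le\nu\le\frac{p(1+q-\nu)}{(p+\nu)(1+q)}=\frac{(u-c)(v-c)}{uv},$$
where the second inequality is (17). By (F3) and the arithmetic–geometric mean inequality,
$$2\langle f,g\rangle\le2\varrho\|f\|\|g\|\le\frac{v-c}u\|f\|^2+\frac{u-c}v\|g\|^2.$$
Substituting in (18) gives
$$\frac{\|k\|^2}{s}\le\frac{\|f\|^2}{u}+\frac{\|g\|^2}{v}.$$
By (F1), $\|f\|^2/u=uJ(U)-1-\delta_A/u$, and likewise for $g$ and $k$. Since $s\ge\max\{u,v\}$, it follows that
$$sJ(S)-1\le[uJ(U)-1]+[vJ(V)-1]. \tag{19}$$

Now let $d_U(\tau)=\frac12\log(2\pi eu)-\frac1nh(U)$, and define $d_V$ and $d_S$ in the same way. The Gaussian component of $U$ has variance $u-p$, whose derivative in $\tau$ is $u/(1+\tau)$. Therefore (F2) gives
$$d_U'(\tau)=-\frac{uJ(U)-1}{2(1+\tau)}.$$
Moreover, $0\le d_U\le\frac12\log\frac u{u-p}\to0$ as $\tau\to\infty$. The corresponding statements hold for $V$ and $S$.

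By (19), $d_U+d_V-d_S$ is nonincreasing. It tends to zero, so it is nonnegative at $\tau=0$. That is,
$$h(A+\sqrt\nu N)+h(B+N)-h(A+B+N)\le\frac n2\log\frac{2\pi e(p+\nu)(1+q)}{1+p+q}.$$
Subtracting $h(\sqrt\nu N)$ gives (6). ∎

**Lemma 2.** *Let $Q=1+q$. For $t\ge1$, put*
$$w=1+(t-1)Q,\qquad W_t=B+\sqrt wN,\qquad S_t=tA+W_t.$$
*Then $D(t)=C(tp/Q)-\frac1nI(A;S_t)$ is nondecreasing in $t$.*

*Proof.* Write $S=S_t$, $W=W_t$ and $T=tA+B$. At fixed $w$, (F4) shows that the derivative of $\frac1nh(S)$ with respect to the coefficient of $A$ is
$$\tfrac1w\langle A,T-E[T|S]\rangle=-\langle A,\rho_S\rangle.$$
The equality uses $w\rho_S=E[T|S]-S$ and $\langle A,N\rangle=0$. Since $I(A;S)=h(S)-h(W)$ and $dw/dt=Q$, (F2) then gives
$$\frac d{dt}\frac1nI(A;S_t)=-\langle A,\rho_S\rangle-\frac Q2[J(W)-J(S)].$$

Let $\xi=\rho_W-\rho_S$. By (F1), $E[\xi|S]=0$ and $\|\xi\|^2=J(W)-J(S)$. Independence gives $\langle A,\rho_W\rangle=0$. For every real $\kappa$, the derivative thus equals
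$$\langle A-\kappa S,\xi\rangle-\frac Q2\|\xi\|^2\le\frac{\|A-\kappa S\|^2}{2Q}.$$
Take $\kappa=p/(tp+Q)$. As $\|W\|^2\le tQ$,
$$\|A-\kappa S\|^2\le(1-\kappa t)^2p+\kappa^2tQ=\frac{pQ}{tp+Q}.$$
The derivative is therefore at most $\frac p{2(tp+Q)}$, which equals $\frac d{dt}C(tp/Q)$. ∎

**Completion of the proof.** Choose $t=2q/Q$, which is at least 1 because $q\ge1$. Then $w=q$, and
$$S_t/\sqrt q=A'+B'+N,\qquad A'=tA/\sqrt q,\quad B'=B/\sqrt q.$$
Apply Lemma 1 to $(A',B')$ with
$$p'=t^2p/q,\qquad q'=1,\qquad \nu'=t^2\nu/q=4q\nu/Q^2.$$
Its condition reads $\nu'(\frac32+\frac\nu p)\le1$, which is (5). Since $p'/(1+q')=tp/Q$ and $p'/\nu'=p/\nu$, its conclusion is
$$D(t)\le C(p/\nu)-\tfrac1nI(A;A+\sqrt\nu N).$$
Lemma 2 gives $D(1)\le D(t)$, and (6) follows. The equality case is a direct calculation. ∎

## Appendix III: Proofs of Theorems 3 and 4

For independent full-power Gaussian inputs,
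$$\begin{gathered}
I(X;Y)=\tfrac12\log\Delta,\qquad I(X;Y_j)=\tfrac12\log\sigma_j,\qquad I(X_i;Y|X_j)=\tfrac12\log m_i,\\
I(X_i;Y_j)=\tfrac12\log\frac{\sigma_j}{1+P_j},\qquad I(Y_1;Y_2)=\tfrac12\log\frac{\sigma_1\sigma_2}\Delta.
\end{gathered} \tag{20}$$

### A. Achievability

Substituting (20) in (4) gives $R_i^*$, as Theorem 3 requires.

For Theorem 4, let $L=\frac12\log\Pi$. The pairs (2) are exactly those with $r_1+r_2=\frac12\log\Delta$ and $r_i\le\frac12\log m_i$ for both $i$. Under the condition in (a), at least one of them has $r_1,r_2\ge L$. Under the condition in (b), all of them do.

Given such a pair, set $R_i=r_i-I(X_i;Y_j)\ge0$. The second inequality in (3) holds with equality. The third holds because
$$R_1+R_2=R_\Sigma^*=L-I(Y_1;Y_2).$$
The first holds because $r_j\ge L\ge C(P_j)=I(X_j;Y_j|X_i)$, so that
$$R_i=I(X;Y)-r_j-I(X_i;Y_j)\le I(X;Y)-I(X;Y_j)=I(X;Y_i|Y_j).$$
Thus the sum rate $R_\Sigma^*$ is achievable.

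In case (b), $\Delta\ge(1+P_j)m_i$, so $\theta_i=1$ gives $R_i=R_i^*$. Varying the weights traces the whole dominant face of (9). Every other point of (9) lies below a point of this face and is also achievable.

### B. A multiletter bound

Consider a protocol satisfying (1), and write $F=(F_1,F_2)$. Secrecy and Fano's inequality give
$$n(R_i-2\varepsilon)\le H(K_i|Y_j^n,F)\le I(K_i;X_i^n|Y_j^n,F)+1+\varepsilon c_0n.$$
The pair $(K_i,F_i)$ is generated from $Y_i^n$, and $F_j$ from $Y_j^n$, with independent randomness. Hence
$$I(K_i;X_i^n|Y_j^n,F)\le I(K_i,F_i;X_i^n|Y_j^n,F_j)\le I(X_i^n;Y_i^n|Y_j^n)=:\Gamma_i.$$
It remains to bound $\Gamma_i$ and $\Gamma_1+\Gamma_2$ for arbitrary independent input vectors that meet the power constraints. We may center the inputs. Their covariance matrix, averaged over time, is then diagonal and at most $\operatorname{diag}(P_1,P_2)$.

### C. Converse of Theorem 3

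Let $\kappa=(\alpha_2P_1+\alpha_1P_2)/\sigma_j$. The average power of $Y_i^n-\kappa Y_j^n$ is nondecreasing in both input powers, and equals $\Delta/\sigma_j$ at full power. Thus
$$\Gamma_i\le I(X^n;Y_i^n|Y_j^n)\le h(Y_i^n-\kappa Y_j^n)-h(N_i^n)\le\frac n2\log\frac\Delta{\sigma_j}. \tag{21}$$

By independence of the inputs, we also have
$$\Gamma_i=I(X_i^n;Y^n)-I(X_i^n;Y_j^n)\le I(X_i^n;Y^n|X_j^n)-I(X_i^n;Y_j^n).$$
Given $X_j^n$, the two outputs are equivalent to one observation of $X_i^n$ in Gaussian noise of variance $1/(1+\alpha_j^2)$. For $\alpha_j\ne0$, the last expression is therefore the left side of (6), with
$$A=\alpha_jX_i^n,\qquad B=X_j^n,\qquad p=\alpha_j^2P_i,\qquad q=P_j,\qquad\nu=\frac{\alpha_j^2}{1+\alpha_j^2}.$$

We check (5). Since $\nu/p=(1-\nu)/P_i\le1-\nu$, its left side is at most $\nu(10-4\nu)$, which increases on $[0,1]$.

- If $\alpha_j^2\le1$, then $\nu\le\frac12$, and this is at most $4\le(1+q)^2/q$.
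- For any gain it is at most 6, and $(1+q)^2/q\ge6.25$ when $q\ge4$.

Theorem 2 now gives
$$\Gamma_i\le\frac n2\log\frac{(1+P_j)m_i}{\sigma_j}. \tag{22}$$
For $\alpha_j=0$, (22) is the point-to-point bound $\Gamma_i\le nC(P_i)$. Together, (21) and (22) prove Theorem 3. ∎

### D. Converse of Theorem 4

The individual bounds follow from Theorem 3. For the sum, $m_i\ge\Pi$ gives $\alpha_j^2P_i\ge P_j(1+P_i)$. Hence $\alpha_1^2,\alpha_2^2\ge12$. Independence of the inputs gives
$$\Gamma_1+\Gamma_2\le I(X^n;Y^n)-I(X_1^n;Y_2^n)-I(X_2^n;Y_1^n). \tag{23}$$

We first degrade $Y$ into two noninterfering observations. Let
$$\mathbf H=\begin{pmatrix}1&\alpha_1\\\alpha_2&1\end{pmatrix},\qquad\mathbf S=\frac1{\sqrt2}\operatorname{diag}(\alpha_2,\alpha_1).$$
The matrix $\mathbf H^T\mathbf H-\mathbf S^2$ has positive diagonal entries. Using $(\alpha_1+\alpha_2)^2\le2(\alpha_1^2+\alpha_2^2)$, its determinant satisfies
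$$\Big(1+\frac{\alpha_1^2}2\Big)\Big(1+\frac{\alpha_2^2}2\Big)-(\alpha_1+\alpha_2)^2\ge\frac{(\alpha_1^2-6)(\alpha_2^2-6)}4-8\ge1.$$
So it is positive definite. It follows that $\mathbf H$ is invertible and that $\mathbf D=\mathbf S\mathbf H^{-1}$ has operator norm less than 1.

At each time, put $Z=\mathbf DY+N'$, where $N'$ is fresh Gaussian noise of covariance $\mathbf I-\mathbf D\mathbf D^T$. Then
$$Z_i=\alpha_jX_i/\sqrt2+\tilde N_i,$$
where $\tilde N_1,\tilde N_2$ are independent standard Gaussian noises. Consequently,
$$I(X^n;Y^n)=I(X_1^n;Z_1^n)+I(X_2^n;Z_2^n)+I(X^n;Y^n|Z^n). \tag{24}$$

The last term is $h(Y^n|Z^n)-h(Y^n|Z^n,X^n)$, and the second entropy does not depend on the input law. Let $\mathbf LZ$ be the linear minimum mean square error estimate of $Y$ for full-power Gaussian inputs. For our inputs, the time-averaged covariance of $Y-\mathbf LZ$ is at most its value in that Gaussian case. The Gaussian maximum entropy bound therefore gives
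$$I(X^n;Y^n|Z^n)\le n\Big[\frac12\log\Delta-\sum_{i}C\Big(\frac{\alpha_j^2P_i}2\Big)\Big]. \tag{25}$$

Finally, apply Theorem 2 with $A=\alpha_jX_i^n$, $B=X_j^n$ and $\nu=2$. Here $p=\alpha_j^2P_i\ge144$ and $q=P_j\ge12$. The left side of (5) is below 13 and the right side is above 14. Thus
$$I(X_i^n;Z_i^n)-I(X_i^n;Y_j^n)\le n\Big[C\Big(\frac{\alpha_j^2P_i}2\Big)-\frac12\log\frac{\sigma_j}{1+P_j}\Big]. \tag{26}$$
Combining (23)–(26) gives $\Gamma_1+\Gamma_2\le nR_\Sigma^*$. ∎

## Appendix IV: Proof of Proposition 1

By symmetry, take $i=1$. The claimed bounds are preserved under closure and convex combination, so fix one law in (11). Write $V=V_{1f}$ and $U=V_{1b}$. Since $V_{2f}$ is independent of $V$,
$$R_1\le[I(V;Y_1)-I(V;Y_2)]^++[I(U;X_1|V)-I(U;Y_2|V)]^+. \tag{27}$$

**Proof of (12).** We use an auxiliary receiver, as in [22]. Let $Z=X_1+\sqrt\eta N'$, with $N'$ standard Gaussian and independent of everything else. The first bracket in (27) is at most $I(V;Y_1|Z)+I(V;Z|Y_2)$. The second is at most
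$$I(U;X_1|Z,V)+I(U;Z|Y_2,V)\le I(Y_1;X_1|Z,V)+I(X_1;Z|Y_2,V),$$
because $U$ is generated from $Y_1$ and $Z$ from $X_1$. Adding the two bounds gives
$$R_1\le I(X_1;Y_1|Z)+I(X_1;Z|Y_2).$$
The two terms satisfy
$$I(X_1;Y_1|Z)\le I(X_1;X_1+N_1|Z)\le h(X_1+N_1-Z)-h(N_1)=C(\eta),$$
$$I(X_1;Z|Y_2)\le h(Z-Y_2/\alpha_2)-h(\sqrt\eta N')\le C\Big(\frac{1+P_2}{\eta\alpha_2^2}\Big).$$
Choosing $\eta=\sqrt{1+P_2}/|\alpha_2|$ proves (12).

**Proof of (13).** This adapts the helper argument of [8]. Dropping the negative terms in (27) gives
$$R_1\le I(V;Y_1)+I(X_1;Y_1|V)=I(X_1;Y_1).$$
Bounding each difference by a conditional mutual information gives
$$R_1\le I(V;Y_1|Y_2)+I(X_1;Y_1|Y_2,V)=I(X_1;Y_1|Y_2).$$
Let $\varphi(s)=I(X_2;\sqrt sX_2+N')$. Then
$$I(X_1;Y_1)\le\tfrac12\log\sigma_1-\varphi(\alpha_1^2),$$
$$I(X_1;Y_1|Y_2)\le I(X_1;X_2|Y_2)+I(X_1;Y_1|X_2,Y_2)\le\varphi(1)+C(1/\alpha_2^2).$$
For $\alpha_1^2\le1$, we have $h(X_2+N')\le h(X_2+N'/\alpha_1)$, and so $\varphi(1)-\varphi(\alpha_1^2)\le\frac12\log(1/\alpha_1^2)$. Adding the two bounds on $R_1$ proves (13). ∎
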